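# Interactions of All Orders under Multiplicative Heredity: Polynomial-Time Estimation for Well-Conditioned Designs and a Conditional Threshold at $\ell_{4/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heredity is imposed on interaction models in the hope that the main effects will show where to look for interactions. With dependent covariates they need not, because interactions can cancel the marginal signal. We study the multiplicative form of heredity behind the `sail` method, in which an interaction is bounded by the product of its main effects. We allow smooth non-linear interactions of every order. The design must satisfy regularity conditions that hold, for example, for Gaussian copulas with eigenvalues bounded away from zero and infinity.

Suppose that the main effects, in the units set by the heredity constant, lie in an $\ell_q$ ball of fixed radius $R$. For $1\le q<4/3$ we give a greedy algorithm with running time $(np)^{O(1+R^q)}$ and prediction risk $O\{(\log p/n)^{2/q-3/2}\}$. For $q=1$ and $p\ge n$, this is the minimax rate of the model with no interactions. We assume no minimum signal and no eigenvalue condition on the interaction columns.

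Under a standard hardness hypothesis for sparse parity with noise, two converses hold. An exponent valid at every noise level must be of order $R^q$. The value $4/3$ is also sharp: for $q>4/3$, or for $q=4/3$ and large $R$, there is a Gaussian copula design on which no polynomial-time estimator is uniformly consistent when $n=p$. At $q=4/3$, consistency on that design is possible with unlimited computation.

*Keywords:* strong heredity, high-order interactions, dependent covariates, greedy algorithm, computational threshold.

## 1. Introduction

A regression on $p$ covariates has $2^p$ possible terms. The usual response is to assume heredity, find the important main effects, and search for interactions among them. It is much less clear when such a search must succeed.

Bhatnagar et al. (2023), following Choi et al. (2010), enforce strong heredity by reparametrization. In their `sail` model, the interaction between an exposure and the $j$th basis expansion has coefficient $\gamma_j\beta_E\boldsymbol\theta_j$, where $\beta_E$ and $\boldsymbol\theta_j$ are the two main effects. The objective is non-convex, and their theory concerns a local minimizer in fixed dimension. We ask whether the product structure makes the high-dimensional problem tractable, even when interactions are neither pairwise nor tied to one exposure.

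### 1.1. A model with interactions of all orders

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$ and

$$Y=f(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E\varepsilon^2\le\sigma^2 .$$

Any exposure is one of the coordinates. Throughout, $p\ge2$ and $n\ge4\log p$. We write $\|\cdot\|_r$ for the $L^r$ norm under the unknown law of $X$.

Each covariate has known basis functions $\psi_{j1},\psi_{j2},\dots$ with values in $[0,1]$. There may be finitely or infinitely many. Put $\bar\psi_{jl}=\psi_{jl}-E\psi_{jl}(X_j)$. For a multi-index $\nu$ with support $S=\{j:\nu_j>0\}$, let

$$\bar\psi_\nu(x)=\prod_{j\in S}\bar\psi_{j\nu_j}(x_j),\qquad \pi(\nu)=\prod_{j\in S}\nu_j .$$

The model is

$$f=\sum_\nu\theta_\nu\bar\psi_\nu=\sum_{S\subseteq\{1,\dots,p\}}f_S, \tag{1}$$

where $f_S$ collects the terms with support $S$ and $\boldsymbol\theta_S$ is their coefficient array. The main effects are $f_j=f_{\{j\}}$. We use the Sobolev-type norms

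$$|\boldsymbol\theta_S|_s=\Big\{\sum_{\operatorname{supp}\nu=S}\pi(\nu)^{2s}\theta_\nu^2\Big\}^{1/2}$$

and fix a smoothness $\alpha>1/2$.

### 1.2. Multiplicative heredity

The `sail` reparametrization, extended to all orders with bounded multipliers, is

$$f_S=\gamma_S\prod_{j\in S}f_j,\qquad|\gamma_S|\le\Gamma^{|S|-1}. \tag{2}$$

Product terms of this kind go back to Tukey (1949). The power of $\Gamma$ is forced by the units of $Y$. Our main theorem needs only the following consequence of (2):

$$|\boldsymbol\theta_S|_s\le\Gamma^{|S|-1}\prod_{j\in S}|\boldsymbol\theta_j|_s\qquad\text{for }|S|\ge2\text{ and }s\in\{0,\alpha\}. \tag{3}$$

We call (3) *multiplicative heredity*. It allows tensor-product interactions whose shapes differ from those of the main effects.

Replacing $Y$ by $\Gamma Y$, we take $\Gamma=1$ from now on. Write $u_j=|\boldsymbol\theta_j|_0$ and $b_j=|\boldsymbol\theta_j|_\alpha$. Let $\mathcal F_q(R)$ be the class of functions (1) that satisfy (3) and

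$$|\theta_\emptyset|\le R,\qquad\sum_{j=1}^pb_j^q\le R^q .$$

For bases of fixed size, $q=1$ amounts to bounding the group lasso penalty that `sail` places on the main effects. All $2^p$ components may be non-zero.

High-order terms in this class are small, but that alone does not solve the problem. A single term of order $k$ in $\mathcal F_1(R)$ can have size $(R/k)^k$. Reaching error $n^{-c}$ by truncating the order therefore takes $p^{\Omega(\log n/\log\log n)}$ columns when $p\ge n$.

### 1.3. Toy example

Let $(U_i,V_i)$ be independent pairs of uniform signs with $EU_iV_i=1/4$, and let

$$f=\prod_{i\in S}(1+2U_i)(1-2V_i),\qquad|S|=d. \tag{4}$$

This satisfies (2), and its $2d$ main effects have coefficients $\pm2$. Each factor $(1+2U_i)(1-2V_i)$ has mean zero, so $f$ is uncorrelated with every function of fewer than $d$ covariates.

Already for $d=2$, the scores that admit the first variable in the algorithm of Bhatnagar et al. (2023, Section B.3) have population value zero. A successful search must therefore look ahead. We show that a bounded look-ahead suffices for every target accuracy.

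### 1.4. Related work

Convex formulations of heredity, such as those of Radchenko and James (2010) and Bien et al. (2013), work with all pairs of covariates. Ye and Yang (2019) give minimax rates for hereditary pairwise models under a sparse Riesz condition. Bach (2009) treats all orders by hierarchical kernel learning, with a cost governed by the number of selected kernels and selection guarantees under conditions on their correlations.

Hao and Zhang (2014) and Hao et al. (2018) justify searches that start from the main effects. Their results concern quadratic models with a minimum signal, under Gaussian designs or related distributional conditions. Shah (2016) shows how dependence can hide a main effect, and enlarges the candidate set along the solution path. Our algorithm belongs to this family.

For unbounded order, Abbe et al. (2021) learn sparse "staircase" polynomials in polynomial time, assuming independent uniform signs and coefficients bounded away from zero. Chandrasekaran and Klivans (2025) learn functions of $O(\log p)$ variables under Markov random fields with randomly perturbed external fields. Chandrasekaran et al. (2026) extend low-degree regression to many dependent designs, with an exponent that grows with the accuracy. We know of no earlier minimax guarantee in polynomial time for hereditary interactions of unbounded order under a fixed dependent design.

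Several of our tools are borrowed. Product weights and hyperbolic crosses are standard in approximation under product measures (Sloan and Woźniakowski, 1998; Cohen and DeVore, 2015; Adcock et al., 2022). The greedy update is that of Frank and Wolfe (1956) and Jones (1992). The Hadamard matrices in our lower bound are the classical extremal example for the $4/3$ inequality of Littlewood (1930).

### 1.5. Our contributions

Under the regularity conditions of Appendix A.1, we prove that for $1\le q<4/3$ interactions cannot make a covariate with a sizeable main effect dispensable for prediction (Lemma 2). The time at which a covariate enters a greedy fit therefore bounds its main effect. By (3), it also bounds every interaction of that covariate.

This gives a polynomial-time algorithm for fixed $R$ (Theorem 1). Under an additional design condition, the cost is linear in $p$ for models of the form (2) with small enough main effects (Theorem 2). Theorems 3 and 4 are the converses, and both are conditional on the hardness of sparse parity.

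Section 2 describes the algorithm and Section 3 states the results. Proofs are in the appendices.

## 2. Computation

Define

$$\rho=1+R^q,\quad\kappa=\frac4q-3,\quad a=\frac{\alpha-1/2}{3},\quad\zeta=\sum_{l\ge1}l^{-1-2a},\quad B=e^{4\zeta\rho},\quad B_t=Bt^{2-2/q}.$$

The algorithm uses the uncentered *atoms*

$$\phi_\nu(x)=\prod_{j\in\operatorname{supp}\nu}\frac{\psi_{j\nu_j}(x_j)}{2\nu_j^a},$$

including $\phi_0=1$. It selects one atom at each step.

If covariate $j$ appeared in an atom selected before step $t$, let $\tau_t(j)$ be the first step at which it did. Otherwise, say that $j$ has *not entered* and put $\tau_t(j)=t$. For an integer $A$, the candidates at step $t$ are

$$\mathcal D_t=\Big\{\phi_\nu:\ \prod_{j\in\operatorname{supp}\nu}\tau_t(j)\,\nu_j\le t^A\Big\}. \tag{5}$$

Covariates that entered early may take part in interactions of high order. A candidate contains at most $A$ covariates that have not entered.

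**Algorithm 1** Greedy fitting with entry-time candidates

1. Set $t_{\max}=\lceil(n/\log p)^{1/2}\rceil$ and $g_2=0$.
2. For $t=2,\dots,t_{\max}-1$:
   - Form $\mathcal D_t$ by (5).
   - Choose $\phi^{(t)}\in\pm\mathcal D_t$ to maximize the sample mean of $\{Y-g_t(X)\}\phi(X)$.
   - Set $g_{t+1}=(1-2/t)g_t+(2/t)B_t\phi^{(t)}$, and record the new entry times.
3. Return $\hat f=g_{t_{\max}}$.

The *main-effects-first variant* keeps only those members of $\mathcal D_t$ that are main effects or involve entered covariates alone.

## 3. Theory

Conditions (C1)–(C4) are stated in Appendix A.1 and share one constant $K$. They require that:

- (C1) the univariate bases are non-degenerate;
- (C2) additive functions of $X$ are sub-Gaussian;
- (C3) no small set of covariates is nearly determined by the others;
- (C4) additive functions satisfy an eigenvalue condition. This is used only in Theorem 2.

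Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $K$, $\alpha$ and $q$.

**Proposition 1.**

(a) *Suppose each $X_j$ is a measurable function of $Z_j$, where $Z$ is Gaussian and its correlation matrix has eigenvalues in $[1/\Lambda,\Lambda]$. Then (C2)–(C4) hold with $K=\lceil2\Lambda^2\rceil+1$.*

(b) *Suppose $X$ is a Markov chain whose transition densities, relative to the marginal laws, lie in $[\epsilon,1/\epsilon]$ with $\epsilon<1$. Then (C2) and (C3) hold with $K=\lceil\epsilon^{-4}\rceil$.*

### 3.1. Estimation in polynomial time

Write $b^S=\prod_{j\in S}b_j$ and $\alpha'=1/2+a$. The first lemma takes the place of orthogonality and is the source of the number $4/3$.

**Lemma 1.** *Assume (C2), and let $1\le q\le4/3$ and $f\in\mathcal F_q(R)$. Let $g=\sum_\nu c_\nu\bar\psi_\nu$. Suppose that for some $s\in[3q/4,1]$,*

$$|\mathbf c_S|_{\alpha'}\le3^{|S|}(b^S)^s\quad\text{for all }S .$$

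*Then $\|g\|_r\le e^{Cr\rho}$ for every even $r\ge2$. The same bound holds for $\|f\|_r$.*

Let $I_j=\|f-E(f\mid X_{-j})\|_2$. This is the smallest error of any predictor that ignores $X_j$.

**Lemma 2.** *Assume (C1)–(C3), and let $1\le q<4/3$ and $f\in\mathcal F_q(R)$. Then $u_j\le e^{C\rho}I_j^{\,c}$ for every $j$.*

**Theorem 1.** *Assume (C1)–(C3) and let $1\le q<4/3$. There is a constant $C$ such that, for every integer $A\ge C\rho$, Algorithm 1 satisfies*

$$\sup_{f\in\mathcal F_q(R)}E\|\hat f-f\|_2^2\le e^{C\rho}(1+\sigma)\Big(\frac{\log p}{n}\Big)^{2/q-3/2}. \tag{6}$$

*It uses $O\{n^{3/2}(48np)^A\}$ arithmetic operations and basis evaluations.*

For $q=1$ the rate is $(\log p/n)^{1/2}$. When $p\ge n$ and $R,\sigma>0$ are fixed, no estimator has a better rate, even for linear models in independent covariates. This is the familiar lower bound over $\ell_1$ balls (Raskutti et al., 2011), which we recall in Appendix A.4. Thus interactions of all orders change the minimax risk only by a constant factor.

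**Corollary 1.** *In Theorem 1 take $q=1$, fix $R$ and $\sigma$, and let $\log p/n\to0$. There is $c>0$ with the following property. If every non-zero $u_j$ is at least $(\log p/n)^c$, then the set of covariates on which $f$ depends can be recovered in polynomial time from $3n$ observations, with probability tending to one.*

**Theorem 2.** *In the setting of Theorem 1, assume also (C4). Restrict attention to those $f$ of the form (2) with $\sum_j\|f_j\|_\infty\le1/(5K)$. Then the main-effects-first variant satisfies (6) and uses $O\{p\,n^{3/2}(32n)^A\}$ operations.*

### 3.2. Computational limits

In the *$d$-sparse parity problem*, one draws independent examples $(W,L)$, with $W$ uniform on $\{\pm1\}^N$ and $L\in\{\pm1\}$. Under the null hypothesis, $E(L\mid W)=0$. Under the alternative, $E(L\mid W)=\frac12\prod_{i\in S}W_i$ for an unknown set $S$ of size $d$.

**Hypothesis (SP).** *There is $c_*>0$ such that, for all large $d$, no randomized algorithm with running time $O(N^{c_*d})$ solves this problem with error probability at most $1/3$ for all large $N$.*

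This is a standard unproved assumption. The known algorithms take time $N^{\Omega(d)}$; see Valiant (2015). We count arithmetic operations and Gaussian draws at unit cost. The running time of an estimator includes reading its data and making one prediction.

Both theorems below use sign covariates with the single basis function $(1+x)/2$. Their designs may be known to the estimator, and they satisfy Proposition 1(a) with $\Lambda=2$.

**Theorem 3.** *Assume (SP). Let $1\le q<4/3$, let $d=\lfloor R^q/13\rfloor$ be sufficiently large, and let $\sigma=2\cdot9^d$. On the design of Section 1.3, no estimator with running time $O(p^{c_*d})$ has risk at most $1/20$ uniformly over $\mathcal F_q(R)$.*

The exponent in Theorem 1 does not depend on $\sigma$. Among exponents with this property, its order $R^q$ is therefore optimal under (SP).

**Theorem 4.** *Let $r\ge1$ be an integer and $\sigma^2=2$. Suppose either that $q>4/3$ and $R>0$, or that $q=4/3$ and $R^q\ge14r$. There is a sequence of designs with the following properties.*

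(a) *Under (SP), no polynomial-time estimator has risk tending to zero uniformly over $\mathcal F_q(R)$ as $p\to\infty$ with $n=p^r$.*

(b) *For $q=4/3$, some estimator has risk tending to zero uniformly over $\mathcal F_q(R)$ whenever $\log p/n\to0$.*

## 4. Discussion

The product reparametrization was introduced as a convenient way to enforce heredity. Our results show that it also has computational content, which strong heredity alone lacks.

To see this, divide (4) by $2\cdot9^d$. The resulting functions are strongly hereditary and have absolute coefficient sum $1/2$. No coefficient exceeds twice that of any parent in absolute value. Yet the proof of Theorem 3 shows that, under (SP), this family cannot be learned in time polynomial in $p$ and the inverse accuracy.

The results have several limitations. The exponent $A$ may be large, so Algorithm 1 establishes tractability and is not offered as a replacement for existing software. It needs bounds on $K$, $R$ and the heredity constant. It does not minimize the `sail` objective, and its output need not be hereditary. Finally, we have proved optimality of the statistical rate only for $q=1$. We leave open the best polynomial-time rates for $1<q<4/3$ and for $q<1$.

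## A. Proofs

Table 1 lists the notation shared by the proofs.

| Symbol | Meaning |
|---|---|
| $X^{[T]}$ | $X$ with each coordinate in $T$ replaced by an independent draw from its marginal law |
| $E_Tg$ | $g$ with the coordinates in $T$ integrated against the product of their marginals |
| $M_0$ | the bound $e^{2C\rho}$ of Lemma 1 for $r=2$ |
| $\mathcal K_t$ | combinations of atoms in $\mathcal D_t$ with absolute coefficient sum at most $B_t$ |
| $\mathcal E_t$ | the squared $L^2$ distance between $g_t$ and $f$ |

*Table 1. Notation used in the proofs.*

Since $\max(1,b_j)\le\exp(b_j^q)$ and $1+x\le e^x$, we have

$$b^S\le e^\rho,\qquad\sum_Sx^{|S|}(b^S)^q\le e^{x\rho}\quad(x\ge0). \tag{7}$$

By Cauchy–Schwarz, the absolute coefficients of a block sum to at most $\zeta^{|S|/2}|\mathbf c_S|_{\alpha'}$. All the series below therefore converge absolutely.

### A.1. Regularity Conditions

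Let $K\ge2$ be an integer. Below, the $h_j$ are arbitrary bounded functions of $X_j$ with mean zero.

**(C1)** For every $j$ and every summable sequence $(c_l)$,

$$\max_l|c_l|\le K\Big\|\sum_lc_l\bar\psi_{jl}\Big\|_1 .$$

**(C2)** $E\exp\big(\sum_jh_j\big)\le\exp\big(\tfrac K2\sum_j\|h_j\|_\infty^2\big)$.

**(C3)** For every set $T$ and every measurable $g$, $\;E|g(X^{[T]})|\le K^{|T|}\|g\|_K$.

**(C4)** For every set $U$,

$$\frac1K\sum_{j\in U}\|h_j\|_2^2\le E\operatorname{Var}\Big(\sum_{j\in U}h_j\Bigm|X_{U^c}\Big),\qquad\Big\|\sum_{j\in U}h_j\Big\|_2^2\le K\sum_{j\in U}\|h_j\|_2^2 .$$

Each condition remains true when $K$ is increased. Condition (C1) holds for bases of bounded size whose covariance matrices have eigenvalues bounded below. It also holds for $\psi_{jl}(x)=(1+\cos\pi lx)/2$ when the marginal densities on $[0,1]$ are bounded below.

### A.2. Lemma 1 proof

By (7), $|\mathbf c_S|_{\alpha'}\le e^\rho3^{|S|}(b^S)^{3q/4}$. For $\nu$ with support $S$, put $w_\nu=(b^S)^{q/2}\pi(\nu)^{-2\alpha'}$. Terms with $w_\nu=0$ have $c_\nu=0$ and are omitted. Then

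$$\sum_\nu\frac{c_\nu^2}{w_\nu}\le e^{2\rho}\sum_S9^{|S|}(b^S)^q\le e^{11\rho}.$$

Expand $Eg^r$ over $r$-tuples of multi-indices and apply Cauchy–Schwarz:

$$(Eg^r)^2\le e^{11r\rho}\sum_{\nu^1,\dots,\nu^r}w_{\nu^1}\cdots w_{\nu^r}\big(E\bar\psi_{\nu^1}\cdots\bar\psi_{\nu^r}\big)^2 .$$

Let $X'$ be an independent copy of $X$. Write each squared expectation as an expectation over $(X,X')$. The last sum then equals $E\prod_j(1+y_j)^r$, where

$$y_j=b_j^{q/2}\sum_ll^{-2\alpha'}\bar\psi_{jl}(X_j)\bar\psi_{jl}(X_j'),\qquad|y_j|\le\zeta b_j^{q/2}.$$

Since $r$ is even and $(1+y)^2\le e^{2y+y^2}$, we have $(1+y)^r\le e^{ry+ry^2/2}$. Given $X'$, each $y_j$ is a centered function of $X_j$. Hence (C2) gives

$$E\prod_j(1+y_j)^r\le\exp\{(Kr^2+r)\zeta^2\rho/2\}.$$

Taking the $2r$th root proves the bound on $g$. For $f$, apply this bound to $f-\theta_\emptyset$ with $s=1$, use $|\theta_\emptyset|\le e^\rho$, and enlarge $C$. □

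### A.3. Lemma 2 proof

Define $D_T=\sum_{U\subseteq T}(-1)^{|U|}E_U$. The basis functions are centered, so $D_Tf=\sum_{S\supseteq T}f_S$. Inclusion–exclusion gives

$$f_j=\sum_{T\ni j}(-1)^{|T|-1}D_Tf. \tag{8}$$

Fix $\delta>0$ and split the sum according to the size of $b^T$.

*Sets with $b^T\ge\delta$.* Let $h=f-E(f\mid X_{-j})$. If $j\in T$, then $D_T$ annihilates functions that do not depend on $x_j$, so $D_Tf=D_Th$. By (C3),

$$\|D_Th\|_1\le\sum_{U\subseteq T}E|h(X^{[U]})|\le(1+K)^{|T|}\|h\|_K .$$

Since $1\le\delta^{-q}(b^T)^q$ for these sets, (7) bounds their total $L^1$ norm by $\delta^{-q}e^{(1+K)\rho}\|h\|_K$.

*Sets with $b^T<\delta$.* Their contribution to (8) has the form $\sum_Sm_Sf_S$ with $|m_S|\le2^{|S|}$. If $m_S\ne0$, then $S$ contains such a set $T$, and so $b^S\le\delta e^\rho$ by (7). Hence

$$|m_S|\,|\boldsymbol\theta_S|_{\alpha'}\le(\delta e^\rho)^{1-3q/4}\,2^{|S|}(b^S)^{3q/4}.$$

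By Lemma 1, this contribution has $L^2$ norm at most $M_0(\delta e^\rho)^{1-3q/4}$.

Combining the two parts,

$$\|f_j\|_1\le e^{C\rho}\big(\delta^{-q}\|h\|_K+\delta^{1-3q/4}\big).$$

Because $q<4/3$, optimizing over $\delta$ gives $\|f_j\|_1\le e^{C\rho}\|h\|_K^c$.

By Cauchy–Schwarz, $\|h\|_K^K\le\|h\|_2\|h\|_{2K-2}^{K-1}$. By Lemma 1, $\|h\|_{2K-2}\le2\|f\|_{2K-2}\le e^{C\rho}$. Thus $\|h\|_K\le e^{C\rho}I_j^{1/K}$. Finally, (C1) gives

$$u_j^2\le\max_l|\theta_{jl}|\sum_l|\theta_{jl}|\le K\|f_j\|_1\,\zeta^{1/2}b_j ,$$

and $b_j\le e^\rho$. □

### A.4. Theorem 1 proof

We first show that the candidate set is adequate whenever late entry implies a small main effect.

**Lemma 3.** *Let $M\ge e$ and $c_1>0$. Put*

$$\eta=\min\{1/\log M,\ 1-3q/4,\ 2a/\alpha\},$$

*and let $A\ge\max\{1/(c_1\eta),1/a\}$. Suppose that $2\le t_*\le t$ and*

$$u_j\le M\min\{\tau_t(j),t_*\}^{-c_1}\quad\text{for all }j. \tag{9}$$

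*Then some $\tilde f\in\mathcal K_t$ satisfies $\|f-\tilde f\|_2\le3M_0t_*^{-\kappa/2}$.*

*Proof.* We delete three groups of terms from (1). Note that $0<\kappa\le1$.

(i) Delete the sets $S$ with $\prod_{j\in S}\tau_t(j)>t^{A/2}$. For $1\le\tau\le t$ we have $\min(\tau,t_*)\ge\tau^{\log t_*/\log t}$. These sets therefore satisfy $\prod_{j\in S}\min\{\tau_t(j),t_*\}>t_*^{A/2}$. By (3) and (9),

$$|\boldsymbol\theta_S|_0\le M^{|S|}t_*^{-c_1A/2}.$$

Since $\alpha'\le(1-\eta)\alpha$, Hölder's inequality gives

$$|\boldsymbol\theta_S|_{\alpha'}\le|\boldsymbol\theta_S|_0^\eta\,|\boldsymbol\theta_S|_\alpha^{1-\eta}\le t_*^{-1/2}e^{|S|}(b^S)^{1-\eta}.$$

(ii) Delete the remaining sets with $b^S<t^{-2/q}$. For these,

$$|\boldsymbol\theta_S|_{\alpha'}\le b^S\le t^{-\kappa/2}(b^S)^{3q/4}.$$

(iii) Delete the remaining multi-indices with $\pi(\nu)>t^{A/2}$. Since $\alpha-\alpha'=2a$, the deleted part of block $S$ has $\alpha'$-norm at most $t^{-aA}b^S\le t^{-1}b^S$.

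By Lemma 1, each group has $L^2$ norm at most $M_0t_*^{-\kappa/2}$. Let $\tilde f$ be what remains. Every retained multi-index satisfies (5), and so does any multi-index obtained from it by setting entries to zero.

Expanding the centering writes $\bar\psi_\nu$ as a combination of such atoms, with absolute coefficient sum at most $3^{|S|}\pi(\nu)^a$. By Cauchy–Schwarz,

$$\sum_{\operatorname{supp}\nu=S}\pi(\nu)^a|\theta_\nu|\le\zeta^{|S|}b^S .$$

By (7), the absolute coefficient sum of $\tilde f$ is at most

$$R+\sum_{b^S\ge t^{-2/q}}(3\zeta)^{|S|}b^S\le R+t^{2-2/q}e^{3\zeta\rho}\le B_t .$$

Hence $\tilde f\in\mathcal K_t$. □

**Step 1: a uniform deviation bound.** Let $P_n$ and $P$ denote the sample and population means, and define

$$\Delta=\sup_\nu|(P_n-P)Y\phi_\nu|+\sup_{\nu,\nu'}|(P_n-P)\phi_\nu\phi_{\nu'}| .$$

The suprema run over all atoms, so the random choice of $\mathcal D_t$ needs no separate treatment.

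Put $v_\nu=\prod_{j\in\operatorname{supp}\nu}2\nu_j^a$, so that $|\phi_\nu|\le1/v_\nu$. Symmetrize and condition on the data. By Hoeffding's inequality and $v^2\ge1+2\log v$, the symmetrized mean of $Y\phi_\nu$ exceeds $x(P_nY^2/n)^{1/2}$ in absolute value with probability at most

$$2e^{-x^2v_\nu^2/2}\le2e^{-x^2/2}v_\nu^{-x^2}.$$

For $x^2\ge\max(\log_2p,\,2/a)$,

$$\sum_\nu v_\nu^{-x^2}\le\Big(1+2^{-x^2}\sum_ll^{-2}\Big)^p\le e^2 .$$

Apply a union bound and integrate over $x$. The same argument handles pairs of atoms, with weights $v_\nu v_{\nu'}$. Since $\|Y\|_2\le M_0+\sigma$, we obtain

$$E\Delta\le C(M_0+\sigma)(\log p/n)^{1/2}. \tag{10}$$

**Step 2: one greedy step.** The iterate $g_t$ has absolute coefficient sum at most $B_t$. Hence, for every atom $\phi$,

$$|P_n(Y-g_t)\phi-\langle f-g_t,\phi\rangle|\le B_t\Delta .$$

For any $\tilde f\in\mathcal K_t$, the choice of $\phi^{(t)}$ therefore gives

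$$
\begin{aligned}
\langle f-g_t,B_t\phi^{(t)}-g_t\rangle&\ge\langle f-g_t,\tilde f-g_t\rangle-2B_t^2\Delta\\
&\ge\tfrac12\mathcal E_t-\tfrac12\|f-\tilde f\|_2^2-2B_t^2\Delta .
\end{aligned}
$$

Also $\|B_t\phi^{(t)}-g_t\|_2\le2B_t$ and $B_t^2=B^2t^{1-\kappa}$. Put $\omega_t=t^{1-\kappa}(1/t+\Delta)$. Expanding the square in $\mathcal E_{t+1}$ yields

$$\mathcal E_{t+1}\le\Big(1-\frac2t\Big)\mathcal E_t+\frac2t\Big(\|f-\tilde f\|_2^2+8B^2\omega_t\Big). \tag{11}$$

**Step 3: induction.** Let $C_1=144M_0^2+32B^2$, so that $C_1\le e^{C\rho}$. We claim that, for every sample,

$$\mathcal E_t\le C_1\omega_t\qquad(t\ge2). \tag{12}$$

This holds at $t=2$, because $\mathcal E_2\le M_0^2$ and $\omega_2\ge1/2$. Assume that it holds up to step $t$. It suffices to find $\tilde f\in\mathcal K_t$ with

$$\|f-\tilde f\|_2^2\le\tfrac14\mathcal E_t+36M_0^2\omega_t. \tag{13}$$

Indeed, (11) and (13) give

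$$\mathcal E_{t+1}\le\Big(1-\frac3{2t}\Big)C_1\omega_t+\frac{C_1\omega_t}{2t}=\Big(1-\frac1t\Big)C_1\omega_t\le C_1\omega_{t+1}.$$

If $\Delta>1/2$, then $\tilde f=0$ satisfies (13). Otherwise put $t_*=\min(t,\lfloor1/\Delta\rfloor)\ge2$, with $t_*=t$ if $\Delta=0$.

Fix $j$ and let $s=\min\{\tau_t(j),t_*\}$. The function $g_s$ does not depend on $x_j$, and $\Delta\le1/s$. By the induction hypothesis,

$$I_j^2\le\mathcal E_s\le2C_1s^{-\kappa}.$$

Lemma 2 now gives (9), with $\log M\le C\rho$ and with $c_1$ depending only on $K,\alpha,q$. Neither $C_1$ nor $M$ depends on $A$. Lemma 3 therefore applies once $A\ge C\rho$ for a suitable $C$. Since

$$t_*^{-\kappa}\le t^{1-\kappa}/t_*\le2\omega_t ,$$

it gives $\|f-\tilde f\|_2^2\le18M_0^2\omega_t$. This proves (13), and hence (12).

Taking $t=t_{\max}$ in (12) and using (10) proves (6). The operation count is in Appendix B. □

**The lower bound for $q=1$.** Take independent signs, Gaussian errors, and the functions $(R/2k)\sum_{j\in J}x_j$ with $|J|=k$. The Varshamov–Gilbert bound gives $\exp\{ck\log(p/k)\}$ of them whose pairwise squared distances are of order $R^2/k$. Their Kullback–Leibler divergences are $O\{nR^2/(k\sigma^2)\}$. For $p\ge n$ large, Fano's inequality applies when $k$ is a sufficiently large multiple of $(n/\log p)^{1/2}$. The minimax risk is thus at least of order $(\log p/n)^{1/2}$.

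### A.5. Corollary 1 proof

Constants in this proof may also depend on $R$ and $\sigma$. For $q=1$, both $f$ and $\hat f$ are bounded by $B$. Let $J_j(g)=E|g(X)-g(X^{[\{j\}]})|$.

If $u_j=0$, then (3) shows that $f$ does not depend on $x_j$, so $J_j(f)=0$. In general, Jensen's inequality and Lemma 2 give

$$J_j(f)\ge\|f-E_{\{j\}}f\|_1\ge I_j^2/(2B)\ge c\,u_j^{C}.$$

By (C3),

$$|J_j(\hat f)-J_j(f)|\le(1+K)\|\hat f-f\|_K\le C\|\hat f-f\|_2^{2/K}.$$

Compute $\hat f$ from $n$ observations. Arrange the others in $n$ pairs, and estimate $J_j(\hat f)$ by taking the $j$th coordinate from the second member of each pair.

Put $\epsilon_n=\log p/n$. By Theorem 1, Markov's inequality and Hoeffding's inequality, all these estimates are within $C\epsilon_n^{1/(4K)}$ of $J_j(f)$ with probability tending to one. If the exponent in the corollary is small enough, every active covariate has $J_j(f)\ge c\,\epsilon_n^{1/(6K)}$. Thresholding at $\epsilon_n^{1/(5K)}$ therefore selects exactly the active covariates. □

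### A.6. Theorem 2 proof

Only (13) needs a new argument, with $\mathcal K_t$ now formed from the smaller candidate set. Let $U$ be the set of covariates that have not entered, and put

$$\sigma_U^2=\sum_{j\in U}\|f_j\|_2^2,\qquad f^U=\sum_{|S|\ge2,\ S\cap U\ne\emptyset}f_S .$$

Write each $S$ in this sum as $T\cup\{j\}$, where $j=\max(S\cap U)$ and $T=S\setminus\{j\}$, and group the terms by $T$. By (2) and (C4),

$$\|f^U\|_2\le\sum_{T\ne\emptyset}\prod_{i\in T}\|f_i\|_\infty\,\sqrt K\sigma_U\le(e^{1/(5K)}-1)\sqrt K\sigma_U\le\frac{\sigma_U}{4\sqrt K}.$$

Both $g_t$ and $f-f^U-\sum_{j\in U}f_j$ are functions of $X_{U^c}$. The first inequality in (C4) therefore gives

$$\mathcal E_t^{1/2}\ge\sigma_U/\sqrt K-\|f^U\|_2\ge3\|f^U\|_2 .$$

The function $f-f^U$ belongs to $\mathcal F_q(R)$ and has the same main effects as $f$. When $\Delta\le1/2$, apply Lemma 3 to it, using (9) as established in Step 3. The resulting $\tilde f$ uses only atoms allowed in the variant, and

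$$\|f-\tilde f\|_2^2\le\tfrac29\mathcal E_t+36M_0^2\omega_t .$$

This implies (13). The case $\Delta>1/2$ is unchanged. □

### A.7. Theorem 3 proof

For uniform sign covariates, $\bar\psi_j=x_j/2$. If $f=\sum_Sc_S\prod_{j\in S}x_j$, then (3) reads $|c_S|\le\prod_{j\in S}|c_j|$, and $b_j=2|c_j|$. The function (4) thus has $\sum_jb_j^q=2d\,4^q\le13d$, so it lies in $\mathcal F_q(R)$. The design consists of the signs of Gaussian pairs with correlation $\sin(\pi/8)<1/2$.

Let $\mu$ be the law of one pair, and put $h(u,v)=(1+2u)(1-2v)$. Then $E_\mu h=0$ and $1\le|h|\le9$. Given a parity example $(W,L)$, draw $N$ pairs independently, with

$$\Pr\{(U_i,V_i)=(u,v)\mid W,L\}=\mu(u,v)\{1+W_ih(u,v)/9\}.$$

Put $Y=2\cdot9^dL$. The $p=2N$ covariates have the required law, and $E(W_i\mid U_i,V_i)=h(U_i,V_i)/9$.

The triples $(W_i,U_i,V_i)$ are independent. Hence $E(Y\mid X)$ equals (4) under the alternative and zero under the null. The noise variance is at most $\sigma^2$.

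Run the estimator on the transformed examples. Reject the null if $|\hat f(X)|>1/2$ at a fresh draw of $X$. Under the alternative $|f|\ge1$ everywhere. By Markov's inequality, both error probabilities are therefore at most $4/20$. The reduction multiplies the running time by a constant, which contradicts (SP). □

### A.8. Theorem 4 proof

We need a variance inequality. Its proof splits off independent Gaussian noise, a device used for spin systems by Bauerschmidt and Bodineau (2019).

**Lemma 4.** *Let $X=\operatorname{sign}Z$, where $Z$ is centered Gaussian with covariance eigenvalues in $[1/2,3/2]$. For every multilinear polynomial $g$ and every set $J$,*

$$E\operatorname{Var}(g\mid X_J)\le6\sum_{j\notin J}\|\partial_jg\|_2^2 .$$

*Proof.* Write $Z=Z^0+\xi/2$, with $\xi$ standard Gaussian and independent of $Z^0$. The covariance eigenvalues of $Z^0$ lie in $[1/4,5/4]$.

Given $(Z^0,X_J)$, the remaining signs are independent with means $m(Z_j^0)$, where $m(z)=2\Phi(2z)-1$ and $|m'|\le2$. The Efron–Stein inequality gives

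$$E\operatorname{Var}(g\mid Z^0,X_J)\le\sum_{j\notin J}\|\partial_jg\|_2^2 .$$

Let $F=E(g\mid Z^0,X_J)$. Its derivative in $Z_j^0$ is $m'(Z_j^0)E(\partial_jg\mid Z^0,X_J)$ for $j\notin J$, and zero for $j\in J$.

Given $X_J$, the density of $Z^0$ is proportional to its Gaussian density times the log-concave function $\prod_{j\in J}\Phi(2X_jz_j)$. For such a law, the inequality of Brascamp and Lieb (1976) bounds a variance by $5/4$ times the expected squared gradient. By Jensen's inequality,

$$E\operatorname{Var}(F\mid X_J)\le5\sum_{j\notin J}\|\partial_jg\|_2^2 .$$

Adding the two bounds proves the lemma. □

**The design.** Let $k$ be the largest power of two not exceeding $p/(4r)$, and let $\mathbf H$ be a $k\times k$ Hadamard matrix. A *block* $(U,V)$ consists of the signs of two standard Gaussian $k$-vectors with cross-covariance $\mathbf H/(2\sqrt k)$.

Take $r$ independent blocks. Let the remaining covariates $W_i$, of which there are at least $p/2$, be independent signs. The latent covariance has eigenvalues $1/2$, $1$ and $3/2$.

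For one block put $Q=U^\top\mathbf HV$. The arcsine formula for Gaussian signs, and Lemma 4 with $J=\emptyset$, give

$$EQ=\frac{2k^2}{\pi}\arcsin\frac1{2\sqrt k}\ge\frac{k^{3/2}}\pi,\qquad\operatorname{Var}Q\le12k^2 .$$

Let $G=\prod_{i=1}^r(1-Q_i/EQ_i)$, where $Q_i$ belongs to the $i$th block. This polynomial has constant term one, and yet

$$\|G\|_2^2\le(12\pi^2/k)^r. \tag{14}$$

**Part (a).** Let $\beta=2k^{-3/4}$, and let $\ell$ be $\beta$ times the sum of all block covariates. Put $\lambda=\min(R,1)/(4d)$. For $|S|=d\ge2$, define

$$f=\ell+\lambda G\sum_{i\in S}W_i+\lambda^d\prod_{i\in S}W_i. \tag{15}$$

The main effects have coefficients $\beta$ and $\lambda$. Since $1/EQ\le\beta^2$, condition (3) holds. Moreover,

$$\sum_jb_j^q\le2rk(4k^{-3/4})^q+\{\min(R,1)/2\}^q .$$

The first term is below $13r$ when $q=4/3$, and it tends to zero when $q>4/3$. Thus $f$ and $\ell$ belong to $\mathcal F_q(R)$ for large $p$.

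Given parity examples on $N$ bits, take $p=2N$ and simulate the other covariates independently. Set

$$Y=\ell+2\lambda^dL+\xi,\qquad\xi\sim N(0,1)\text{ independent}.$$

Under the null, the regression function is $\ell$. Under the alternative, $Y'=Y+\lambda G\sum_{i\in S}W_i$ has regression function (15). In both cases the noise variance is at most $2$.

Condition on $(X,L)$ and use (14). The Kullback–Leibler divergence between $n=p^r$ observations of $(X,Y)$ and of $(X,Y')$ is at most

$$\tfrac12n\lambda^2d\,\|G\|_2^2\le C_r/d,$$

where $C_r$ depends only on $r$. For large $d$, Pinsker's inequality makes the total variation distance at most $1/10$.

Suppose that a polynomial-time estimator were uniformly consistent. Apply it to the sample of $(X,Y)$, and reject the null if $|\hat f(X)-\ell(X)|>\lambda^d/2$ at a fresh point.

Fix $d$ and let $N\to\infty$. Under the null, the statistic tends to zero in probability. With a sample of $(X,Y')$, it tends to $\lambda^d$ by (14). Both error probabilities are therefore at most $1/10+o(1)$. The running time is polynomial in $N$, with an exponent that does not depend on $d$. This contradicts (SP) for large $d$.

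**Part (b).** Constants here may depend on $R$. Let $f\in\mathcal F_{4/3}(R)$, and let $J$ index the $m$ largest $b_j$. Then $\sum_{j\notin J}b_j^2\le R^2m^{-1/2}$. Lemma 1, which includes $q=4/3$, gives $\|f\|_2\le C$ and $\|\partial_jf\|_2\le Cb_j$. By Lemma 4,

$$\|f-E(f\mid X_J)\|_2^2\le Cm^{-1/2}.$$

The eigenvalue bounds give each value of $X_J$ a probability bounded below in terms of $m$ alone. Hence $E(f\mid X_J)$ is a combination of atoms with absolute coefficient sum at most some $C(m)\ge1$, uniformly in $f$ and $p$.

Consider least squares over all combinations of atoms with that bound. On this set, $P_n(g^2-2Yg)$ differs from its expectation by at most $2C(m)^2\Delta$. The squared error of the minimizer is thus at most $Cm^{-1/2}+4C(m)^2\Delta$. By (10), the risk tends to zero if $m\to\infty$ slowly enough. □

### A.9. Proposition 1 proof

**Part (a).** Standardize $Z$ and let $\Sigma$ be its correlation matrix. Chen et al. (2015, Theorem 1(i)) prove that $\Sigma\preceq\Lambda I$ implies

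$$E\prod_jF_j(Z_j)\le\prod_j\|F_j\|_\Lambda\qquad\text{for all }F_j\ge0 .$$

Take $F_j=e^{h_j}$ and apply Hoeffding's lemma to obtain (C2). Taking $F_j=e^{sh_j}$ and comparing second-order terms as $s\to0$ gives the second inequality in (C4).

For the first inequality in (C4), write $Z=Z^0+\Lambda^{-1/2}\xi$, with $\xi$ standard Gaussian and independent of $Z^0$. Conditioning further on $(Z^0,\xi_{U^c})$ can only reduce the expected conditional variance. It reduces it to $\sum_{j\in U}E\operatorname{Var}(h_j\mid Z_j^0)$. The maximal correlation of a Gaussian pair is its absolute correlation (Gebelein, 1941), so each term is at least $\|h_j\|_2^2/\Lambda$.

It suffices to prove (C3) for $Z$. Let $\Sigma'$ be the covariance of $Z^{[T]}$. The matrix $\Sigma'-\Sigma$ has rank at most $2|T|$. The eigenvalues $\lambda_i$ of $\Sigma^{-1}\Sigma'$ lie in $[\Lambda^{-2},\Lambda^2]$, and at most $2|T|$ of them differ from one.

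Put $s=K/(K-1)$. The $s$th moment of the likelihood ratio of $Z^{[T]}$ to $Z$ is

$$\prod_i\lambda_i^{(1-s)/2}\{s-(s-1)\lambda_i\}^{-1/2}\le(\sqrt2\Lambda)^{2|T|}\le K^{|T|}.$$

Hölder's inequality now gives (C3).

**Part (b).** By Doeblin coupling, $E(h_j\mid X_i)$ has oscillation at most $2(1-\epsilon)^{j-i}\|h_j\|_\infty$ for $j\ge i$. The $i$th martingale increment of $\sum_jh_j$ therefore has conditional range at most $2\sum_{j\ge i}(1-\epsilon)^{j-i}\|h_j\|_\infty$. Hoeffding's lemma and Young's convolution inequality give (C2) with constant $\epsilon^{-2}$.

At most $2|T|$ transition densities involve a coordinate in $T$. The likelihood ratio of $X^{[T]}$ to $X$ is thus at most $\epsilon^{-4|T|}$, which gives (C3). □

## B. Algorithm Details

### B.1. Size of the candidate set

At most $A$ covariates enter at each step. Hence

$$\sum_{j\text{ entered}}\tau_t(j)^{-2}\le A\sum_{s\ge2}s^{-2}\le A .$$

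Every multi-index in (5) satisfies $1\le t^{2A}\prod_{j\in\operatorname{supp}\nu}\{\tau_t(j)\nu_j\}^{-2}$. Sum this inequality over the candidates.

The entered covariates contribute a factor of at most $\prod_j\{1+2\tau_t(j)^{-2}\}\le e^{2A}$. There are at most $(p+1)^A$ possible sets of other covariates, and each contributes at most one because $2/t^2\le1$. Therefore

$$|\mathcal D_t|\le t^{2A}e^{2A}(p+1)^A\le(12pt^2)^A .$$

In the main-effects-first variant, there are at most $pt^A$ main effects and at most $(8t^2)^A$ other candidates.

### B.2. Operation count

List the covariates in order of $\tau_t(j)$ and enumerate (5) by depth-first search. Each loop over covariates or basis indices stops at its first violation of (5), so the overhead per candidate is constant.

The sample values of an atom are obtained from those of its parent in $O(n)$ operations. Its inner product with the residual costs the same. There are fewer than $t_{\max}\le2\sqrt n$ steps. Together with Section B.1, this gives the operation counts in Theorems 1 and 2. □
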